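\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\ltlf}{\mathrm{LTL}_f}

\title{A Short Proof of the Planning Guarantee for Partially Observable Markov Decision Processes with Finite Linear Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with noisy sensors may have to collect reward while completing a temporal logic task with prescribed probability. Kalagarla et al.\ solve this problem approximately with $K$ calls to an unconstrained planner and a Lagrange multiplier bounded by $B$. Their analysis combines duality with a regret theorem from online learning. We give a self-contained proof that uses neither. The multiplier is a logistic function of the accumulated constraint slack, so the error is controlled by one Riemann sum, and the guarantee follows from a four-step chain. The proof covers every step size. It also shows that a factor $B$ is missing from the printed update, without which the theorem is false for every $B>2$. With this factor restored, we obtain the whole theorem for all $B$ and $K$, with a smaller constant.
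\end{abstract}

\section{Introduction}

Partially observable Markov decision processes (POMDPs) describe agents that act on incomplete information about their surroundings. Some of their goals, such as saving fuel, are naturally stated as rewards. Others, such as visiting two sites in order, are more easily stated in finite linear temporal logic ($\ltlf$)~\cite{dv}. A planner must then maximize reward among the policies that satisfy a formula with high enough probability.

Kalagarla et al.~\cite{source} treat this problem by tracking the formula with an automaton and pricing the constraint with a multiplier $\lambda\in[0,B]$. Their algorithm alternates between an unconstrained POMDP solver and an exponentiated gradient (EG) update of $\lambda$. Their main result \cite[Theorem~2]{source} bounds the reward loss and the constraint violation of the averaged policy. Later work adds a second constraint and several agents~\cite{journal}, and studies constrained POMDPs with unknown models by a different algorithm~\cite{zaccaria}.

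The proof in~\cite{source} follows the scheme of Freund and Schapire~\cite{fs}, which Agarwal et al.~\cite{agarwal} also applied to bounded multipliers. It passes to the dual problem, takes a best response to the averaged multiplier, and invokes the EG regret theorem \cite[Corollary~5.7]{hazan}, which contains all the quantitative work. A separate lemma converts the result into reward and probability bounds. The shortest complete version known to us replaces the cited theorem by the analysis of exponential weights through Hoeffding's lemma \cite[Theorem~2.2]{cbl}.

In this paper, we solve the recursion for $\lambda$ and compare one sum with an integral. This device has precedents. Sorin~\cite{sorin} and Kwon and Mertikopoulos~\cite{km} derive discrete regret bounds from continuous time. Closest to our argument, Harvey et al.~\cite{harvey} and Greenstreet et al.~\cite{green} write the regret with two experts as a discrete integral with respect to the gap between the experts. Our contributions are the following.
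\begin{enumerate}
\item We prove all three conclusions of \cite[Theorem~2]{source} from a single inequality. The only analytic inputs are the slope and the antiderivative of the logistic function.
\item We correct the scaling of the update, and show by examples that a correction is necessary.
\end{enumerate}
The proof of the main theorem is Appendix~\ref{app:main}. It does not depend on the examples.

\section{Preliminaries}

We use the model of~\cite{source}. Logarithms are natural, and integrals are oriented, so that $\int_x^y=-\int_y^x$.

\subsection{Labeled POMDPs}

\paragraph{Model}
A labeled POMDP $\M$ has finite sets of states, actions and observations, an initial distribution, transition probabilities $P_t(s,a;s')$, observation probabilities $Z_t(s;o)$, and bounded rewards $r_t(s,a)$. Each state $s$ carries a set $\ell(s)$ of atomic propositions. We write $S_t,A_t,O_t$ for the state, action and observation at time $t$. The process ends at a time $T$, which is either exogenous or a stopping time for the information $I_t=(O_{0:t},A_{0:t-1})$.

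\paragraph{Pure and Mixed Policies}
A pure policy chooses $A_t$ as a function of $I_t$. A mixed policy $\mu$ draws one of finitely many pure policies before the process starts. Its reward is
\[
\R^{\M}(\mu)=\E_\mu\Big[\sum_{t=0}^T r_t(S_t,A_t)\Big].
\]
Expectations and probabilities under $\mu$ are linear in $\mu$.

\begin{assumption}\label{ass}
$\E_\pi[T]$ is bounded uniformly over pure policies $\pi$.
\end{assumption}

We need this only to ensure that all expected rewards, and $R_m:=\sup_\mu\R^{\M}(\mu)$, are finite.

\subsection{Specifications and Automata}

An $\ltlf$ formula $\varphi$ defines a set of finite words whose letters are sets of atomic propositions. Let $\Py^{\M}_\mu(\varphi)$ be the probability that $\ell(S_0)\cdots\ell(S_T)$ belongs to this set. Every such set is the language of a deterministic finite automaton (DFA)~\cite{dv}. We fix one, with initial state $q_0$, transition function $\tau$ and accepting set $F$.

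\section{Problem Formulation and Solution Strategy}

For $\delta\in[0,1]$, the planning problem is
\begin{equation}\tag{P1}
\R^*:=\sup\big\{\R^{\M}(\mu):\ \Py^{\M}_\mu(\varphi)\ge 1-\delta\big\},
\end{equation}
where $\sup\emptyset=-\infty$.

\subsection{Constrained Product POMDP}

The product $\M^\times$ of~\cite{source} has state $(S_t,Q_t)$, where $Q_0=q_0$ and $Q_{t+1}=\tau(Q_t,\ell(S_t))$. The transitions of $S_t$, the observations, the rewards and the policies are those of $\M$. Let $\R^{\M^\times}(\mu)$ be its expected total reward, and let $\R^f(\mu):=\Py_\mu[Q_{T+1}\in F]$.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:equiv}
Every mixed policy $\mu$ satisfies $\R^{\M^\times}(\mu)=\R^{\M}(\mu)$ and $\R^f(\mu)=\Py^{\M}_\mu(\varphi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

From now on, $\R(\mu)$ denotes the common reward, and
\[
g(\mu):=\Py^{\M}_\mu(\varphi)-1+\delta\in[-1,1]
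\]
denotes the \emph{slack} of $\mu$.

\section{A Riemann-Sum Approach for Analyzing the Constrained POMDP Solver}

Define the Lagrangian and its bounded max-min value by
\[
L(\mu,\lambda):=\R(\mu)+\lambda g(\mu),\qquad
l_B^*:=\sup_\mu\inf_{0\le\lambda\le B}L(\mu,\lambda).
\]
By Theorem~\ref{thm:equiv}, maximizing $L(\cdot,\lambda)$ is an unconstrained problem in $\M^\times$. Algorithm~\ref{alg} is the algorithm of~\cite{source}, with the update as printed there. As in that paper's theorem, the maximization and the evaluation are exact.

\begin{algorithm}[t]
\caption{Exponentiated Gradient Algorithm of~\cite{source}}
\label{alg}
\begin{algorithmic}
\STATE Input: $\M^\times$, bound $B>0$, step size $\eta>0$, integer $K\ge1$
\STATE $\lambda_1\leftarrow B/2$
\FOR{$k=1,\dots,K$}
\STATE $\mu_k\leftarrow$ a maximizer of $L(\cdot,\lambda_k)$
\STATE $g_k\leftarrow g(\mu_k)$
\STATE $\lambda_{k+1}\leftarrow B\,\dfrac{\lambda_k e^{-\eta g_k}}{B+\lambda_k(e^{-\eta g_k}-1)}$
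\ENDFOR
\STATE Output: $\bar\mu=\frac1K\sum_{k=1}^K\mu_k$
\end{algorithmic}
\end{algorithm}

The step size and the error stated in \cite[Theorem~2]{source} are
\[
\eta_K:=\sqrt{\frac{\log 2}{2KB^2}},\qquad
\epsilon_K:=2B\sqrt{\frac{2\log 2}{K}}.
\]

The idea of the proof is as follows. The reward of $\mu_k$ falls short of $l_B^*$ by at most $\lambda_kg_k$. Up to the factor $\eta$, this product is the signed area of a thin rectangle whose height lies on a fixed logistic curve. Each rectangle starts where the previous one ends. Their sum is therefore close to a single integral, whose endpoint records the slack of $\bar\mu$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put
\[
\epsilon:=\frac{B\log2}{\eta K}+\frac{B\eta}{8}.
\]
The output of Algorithm~\ref{alg} satisfies
\begin{align}
l_B^*&\le\inf_{0\le\lambda\le B}L(\bar\mu,\lambda)+\epsilon,\label{eq:lag}\\
\R^{\M}(\bar\mu)&\ge\R^*-\epsilon,\label{eq:rew}\\
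\Py^{\M}_{\bar\mu}(\varphi)&\ge1-\delta+\frac{\R^*-R_m-\epsilon}{B}.\label{eq:prob}
\end{align}
In particular, these bounds hold with $\epsilon_K$ in place of $\epsilon$
\begin{enumerate}
\item[(i)] for every $B>0$, if $\eta=B\eta_K$;
\item[(ii)] for $|B-1|\le\sqrt{15}/4$, if $\eta=\eta_K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The missing factor]
The regret theorem used in~\cite{source} concerns probability vectors, here $(\lambda/B,1-\lambda/B)$. The derivative of $L(\mu_k,\cdot)$ with respect to $\lambda/B$ is $Bg_k$. Hence the update to which that proof applies has exponent $-\eta_KBg_k$, whereas the printed exponent is $-\eta_Kg_k$. Case~(i) is \cite[Theorem~2]{source} with this factor restored. Case~(ii) is the statement read literally, and Section~\ref{sec:ex} shows that it needs both an upper and a lower restriction on $B$.
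\end{remark}

\begin{remark}[Constants]
In case~(i), $\epsilon=\frac{17}{32}\epsilon_K$. The choice $\eta=\sqrt{8\log 2/K}$ gives $\epsilon=\frac14\epsilon_K$.
\end{remark}

\section{Examples}\label{sec:ex}

We now test the literal statement, with step size $\eta=\eta_K$ and error $\epsilon_K$. All examples have $T=1$, $\delta=1/2$, a fixed initial state and a single observation. An action $(\rho,\gamma)$ taken at time $0$ earns $\rho$. It leads to a goal state with probability $1/2+\gamma$, and to a failure state otherwise. Nothing is earned at time $1$, and $\varphi$ is ``eventually goal.'' The corresponding policy thus has reward $\rho$ and slack $\gamma$.

We use the formula $\lambda_k=h(x_k)$ from Appendix~\ref{app:main}, where $h(x)=B/(1+e^x)$ and $x_k=\eta\sum_{j<k}g_j$. Since \eqref{eq:lag} implies \eqref{eq:rew}, a failure of \eqref{eq:rew} refutes both.

\subsection{Large Multiplier Bounds}

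\paragraph{All three conclusions can fail}
Let $B\ge6$ and $K=400$, so that $\epsilon_K<B/8$. Take the actions $(0,\frac12)$ and $(cB,-\frac12)$ with $c>0$. Then $\R^*=cB/2$ and $R_m=cB$. The solver selects the first action if $\lambda>cB$ and the second if $\lambda<cB$. Since $|x_k|\le200\eta_K<1<\log3$, every $\lambda_k$ lies in $(B/4,3B/4)$.

For $c=1/4$, only the first action is used, so $\R(\bar\mu)=0<\R^*-\epsilon_K$. For $c=3/4$, only the second is used, so $\Py^{\M}_{\bar\mu}(\varphi)=0$, while the claimed lower bound is $1/8-\epsilon_K/B>0$.

\paragraph{The reward bound fails for every $B>2$}
For $n\ge2$, let $\psi:=\max\{h-2B/n,0\}$. As $n$ grows, $\int_0^\infty\psi$ increases to $\int_0^\infty h=B\log2$. Fix $n$ with $\int_0^\infty\psi>2\log2$. Take the actions
\[
(-a_in^{-i},\,n^{-i}),\qquad a_i=B(1-i/n),\quad 1\le i\le n.
\]
All are feasible, and $\R^*=0$. Action $i$ has Lagrangian value $(\lambda-a_i)n^{-i}$.

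For $0<\lambda<B$, a maximizing action satisfies $a_i\ge\lambda-2B/n$. Otherwise $i\ge2$, and action $i-1$ has value above $Bn^{-i}$, which exceeds the value of action $i$. As $a_i\ge0$ too, we get $-\R(\mu_k)\ge\psi(x_k)g_k$. The points $x_k$ increase and $\psi$ is nonincreasing, so
\[
-\eta K\,\R(\bar\mu)\ge\sum_{k=1}^K\psi(x_k)(x_{k+1}-x_k)\ge\int_0^{x_{K+1}}\psi.
\]
Now $x_{K+1}\ge\eta_KKn^{-n}\to\infty$ as $K\to\infty$. For large $K$, the integral therefore exceeds $2\log2=\eta_KK\epsilon_K$, and $\R(\bar\mu)<\R^*-\epsilon_K$.

\subsection{Small Multiplier Bounds}

Let $B\le0.003$ and $K=2000$, so that $\eta_K>4$ and $\epsilon_K<B/16$. Take the actions $(-\frac{3B}{16},\frac12)$, $(0,0)$ and $(\frac B{16},-\frac12)$. The second shows that $\R^*\ge0$. The first is the unique maximizer at $\lambda=h(0)=B/2$, and the third is the unique maximizer at $\lambda=h(\eta_K/2)<B/8$. The algorithm alternates between these two, so $\R(\bar\mu)=-B/16<\R^*-\epsilon_K$.

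\subsection{Discussion}

The literal statement is thus true for $0.032\le B\le1.968$, and false for $B>2$ and for $B\le0.003$. We do not settle it in the two short intervals that remain. The corrected statement holds for every $B$. The experiments in~\cite{source} use other step sizes, so these examples do not bear on them.

Compared with the earlier argument, our proof has no dual problem, no averaged multiplier, no reduction to a game with experts, and no case distinction on the feasibility of $\bar\mu$. The regret theorem and its proof are replaced by the error of the rectangle rule.

The two arguments are related. The antiderivative of $h$ is, up to an affine change, the logarithm of the total weight of two experts, and the rectangle estimate corresponds to the two-point case of Hoeffding's lemma. This is why $\epsilon$ has the constants of \cite[Theorem~2.2]{cbl}. We claim a more direct proof of the planning guarantee, and no new regret inequality.

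\section{Conclusions}

We derived the guarantee for $\ltlf$-constrained POMDP planning by comparing one sum with the integral of a logistic function. The calculation holds for every step size and identifies the scaling under which the bounds of~\cite{source} are valid for all $B$. It relies on the multiplier being a scalar, and we have not treated the two-constraint extension in~\cite{journal}.

\appendices

\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

The coordinate $Q_t$ has no influence on the states $S_t$, the observations, the actions or $T$. These variables therefore have the same joint law in $\M$ and $\M^\times$, and the rewards agree. By construction, $Q_{T+1}$ is the state of the DFA after reading $\ell(S_0)\cdots\ell(S_T)$. It lies in $F$ exactly when this word satisfies $\varphi$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The update can be written as $B/\lambda_{k+1}-1=e^{\eta g_k}(B/\lambda_k-1)$. Since $B/\lambda_1-1=1$, its solution is
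\[
\lambda_k=h(x_k),\qquad h(x):=\frac{B}{1+e^x},\qquad x_k:=\eta\sum_{j<k}g_j.
\]
By linearity, $\R(\bar\mu)=\frac1K\sum_k\R(\mu_k)$ and $x_{K+1}=\eta Kg(\bar\mu)$. We have
\begin{align*}
l_B^*-\R(\bar\mu)
&\stackrel{a}{\le}\frac1K\sum_{k=1}^K\lambda_kg_k\\
&=\frac1{\eta K}\sum_{k=1}^Kh(x_k)(x_{k+1}-x_k)\\
&\stackrel{b}{\le}\frac1{\eta K}\int_0^{x_{K+1}}h(x)\,dx+\frac{B\eta}8\\
&\stackrel{c}{\le}B\min\{0,g(\bar\mu)\}+\epsilon.
\end{align*}
Step $(a)$ is the average over $k$ of
\[
l_B^*\le\sup_\mu L(\mu,\lambda_k)=\R(\mu_k)+\lambda_kg_k.
\]
Step $(b)$ is the rectangle rule. Since $|h'(x)|=Be^x/(1+e^x)^2\le B/4$, the $k$-th term of the sum differs from $\int_{x_k}^{x_{k+1}}h$ by at most $\frac B8(x_{k+1}-x_k)^2\le B\eta^2/8$, whichever endpoint is larger. Step $(c)$ evaluates the integral:
\[
\int_0^xh=B\log\frac{2}{1+e^{-x}}\le B\log2+B\min\{0,x\},
\]
because $1+e^{-x}\ge\max\{1,e^{-x}\}$.

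For any $\mu$, $\inf_{0\le\lambda\le B}L(\mu,\lambda)=\R(\mu)+B\min\{0,g(\mu)\}$, so the chain proves \eqref{eq:lag}. For feasible $\mu$, this infimum equals $\R(\mu)$. Hence
\[
\R^*\le l_B^*\le\R(\bar\mu)+B\min\{0,g(\bar\mu)\}+\epsilon.
\]
Bounding the minimum by $0$ gives \eqref{eq:rew}. Bounding it by $g(\bar\mu)$, and $\R(\bar\mu)$ by $R_m$, gives \eqref{eq:prob}.

Finally, let $s=\sqrt{2\log2/K}$, so that $\eta_K=s/(2B)$ and $\epsilon_K=2Bs$. In case~(i), $\epsilon=\frac{17}{16}Bs\le\epsilon_K$. In case~(ii), $\epsilon=(B^2+\frac1{16})s$, which is at most $\epsilon_K$ exactly when $(B-1)^2\le15/16$. \qed

\end{document}
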